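# Unrolling Douglas-Rachford Splitting at Any Condition Number: The Optimal Trade-off Between Memory and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Douglas-Rachford (DR) splitting for convex quadratic programs (QPs) solves a linear system with the same $N\times N$ matrix in every iteration. A cached factorization can have order $N^2$ entries even for sparse data, while gradient layers slow down as the conditioning deteriorates. We determine how well this step can be unrolled. For every QP with $\beta$-bit data and every $T\le N$, we construct a module with $O(T)$ matrix-free layers and $O(\beta N^2/T)$ trained bits that solves the system to working precision. Its depth does not depend on the condition number, and its weights are computed in polynomial time. We prove that no architecture or training method improves this trade-off by more than a factor polynomial in $\beta$, once $\beta\ge C\log^2N$. For every sparse QP, a variant of the module performs a DR iteration in $\tilde O(N^{3/2})$ bit operations. The main idea is a tiny trained correction of the right-hand side that makes the solution an integer vector, whose digits are then produced one per layer.

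## 1 Introduction

Convex QPs are often solved many times with fixed matrices and changing vectors. The solvers OSQP (Stellato et al., 2020) and SCS (O'Donoghue, 2021) are built on DR splitting, and their main expense is one linear system per iteration. A direct method stores a factorization, which can have order $N^2$ entries even when the data have $O(N)$ nonzeros (Lipton et al., 1979). An indirect method stores almost nothing, but its finite-precision guarantees deteriorate with the condition number.

Xiong et al. (2025) identify this system as the obstacle to unrolling DR splitting. Their DR-GD Net replaces the solve by one gradient step on a least-squares problem and uses trained weights to make up the difference. It performs well, particularly on benchmarks in which only the right-hand side varies. Their work leaves a basic question open:

*How many matrix-free layers, and how much trained memory, does it take to replace the linear solve of DR splitting?*

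We answer this question for worst-case data, counting every bit. The contributions are as follows.

- **An unrolled solve for every QP.** We give a module with $O(T)$ layers and $\tilde O(N^2/T)$ trained bits. Like a DR-GD layer, each layer multiplies once by the system matrix and once by its transpose. There is no pivoting or stopping test, and no assumption on the spectrum.
- **Subquadratic DR iterations.** After polynomial-time training, every sparse QP admits DR iterations with $\tilde O(N^{3/2})$ bit operations and stored bits. The same bound holds for repeated solves with any sparse invertible matrix, with polylogarithmic dependence on the condition number. We know of no earlier bound of this kind with an exponent below $2$.
- **A matching lower bound.** Any method with $S$ trained bits and $T$ matrix-vector products needs $ST=\tilde\Omega(N^2)$, unless $T=\tilde\Omega(N)$.

## 2 Related Works

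**Algorithm Unrolling and Learned Warm-Starts.** Guarantees for unrolled QP solvers usually come from emulating a first-order method (Yang et al., 2024; Xiong et al., 2025), so they inherit its dependence on conditioning. Sambharya et al. (2024) learn warm-starts but keep the linear solve. Pan et al. (2026) study how memory trades against a fixed budget of refinement iterations.

**Exact and Block Krylov Solvers.** The digit-by-digit lifting that we use is due to Dixon (1982). Over large finite fields, Eberly et al. (2006, 2007) represent an inverse by $O(N^2/T)$ field elements and apply it with $O(T)$ products. Their result is the model for ours. Over the reals, the known analyses of this block Krylov approach use $\tilde O(T)$ bits per number (Peng & Vempala, 2021; Nie, 2022), which brings the storage back to $N^2$.

We also shift the matrix so that it is congruent to the identity, which makes each lifting step a plain product. We do not claim this device. We recall it from a 2026 preprint of Kelner, where it solves a single sparse system in $\tilde O(N^2)$ bit operations. We cite that preprint from memory and prove what we need. Our new step, Proposition 1, reduces the number of lifting steps from order $N$ to order $T$.

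**Lower Bounds.** Braverman et al. (2020) and Dereziński et al. (2026) bound the number of products needed without training. We use the Wishart conditioning argument of the former. Removing stored advice by solving many instances at once is a standard technique (see Chung et al., 2020). Passing from real to integer queries through discrete Gaussians follows an idea of Gribelyuk et al. (2025). Our hard distribution is a sum of Wishart matrices at separated scales, each of which hides the next from half of the queries.

## 3 Preliminaries

### 3.1 Quadratic Programs

Consider
$$\min_{x}\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad b-Ax\in\mathcal K,$$
where $P\succeq0$, $A\in\mathbb R^{m\times n}$, and $\mathcal K$ is a product of copies of $\{0\}$ and $\mathbb R_+$. Put $N=n+m$ and
$$M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\end{bmatrix},\qquad \mathcal C=\mathbb R^n\times\mathcal K^*.$$
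Primal-dual solutions are the points $u$ with $0\in Mu+q+N_{\mathcal C}(u)$. We write $\nu=N+\operatorname{nnz}(M)$. Unmarked norms are Euclidean or spectral.

### 3.2 Douglas-Rachford Splitting

Starting from $w^0=0$, DR splitting iterates
$$\tilde u^{t+1}=(I+M)^{-1}(w^t-q),\quad u^{t+1}=\Pi_{\mathcal C}(2\tilde u^{t+1}-w^t),\quad w^{t+1}=w^t+u^{t+1}-\tilde u^{t+1}.\tag{1}$$
Since $M+M^\top\succeq0$, the matrices $(I+M)^{-1}$ and $2(I+M)^{-1}-I$ have norm at most one. The map $w^t\mapsto w^{t+1}$ is nonexpansive.

### 3.3 Trained Modules

Fix a word length $\beta$ with $p:=2^\beta\ge16N$. The entries of $M$ and $q$ lie in the fixed-point grid $\mathbb D=p^{-1}\mathbb Z\cap[-p,p]$. The condition number of $I+M$ can be exponential in $\beta$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $\beta$, which include powers of $\log N$.

An **$(S,T)$-module** has two parts.

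- *Training* maps $M$ to a string of $S$ bits.
- *Inference* receives this string and a vector $v\in\mathbb D^N$. It accesses $M$ through at most $T$ adaptive products of $M$ or $M^\top$ with integer vectors whose entries are bounded by $p^4$. It returns $\hat u\in p^{-1}\mathbb Z^N$ with
$$\|\hat u-(I+M)^{-1}v\|_\infty\le1/p.\tag{2}$$

All other computation is unrestricted. In a *randomized* module the two parts share random coins, and (2) must hold with probability at least $2/3$ for each pair $(M,v)$.

## 4 Deep Unrolled DR Splitting with Lifting

### 4.1 The Lifting Layer

Define the integer quantities
$$E=p(I+M),\qquad B=I+pE^\top E,\qquad f=E^\top(pv).$$
The vector $pB^{-1}f$ solves a slightly regularized version of the least-squares problem behind DR-GD. Because $B\equiv I\pmod p$, a system with matrix $B$ can be solved modulo $p^L$ by $L$ layers.

> **Algorithm 1: Lift$(g_0,\dots,g_{L-1})$**
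>
> 1. Set $e_0\gets0$.
> 2. For $j=0,\dots,L-1$:
>    - $x_j\gets(e_j+g_j)\bmod p$, coordinatewise;
>    - $e_{j+1}\gets(e_j+g_j-x_j)/p-E^\top Ex_j$.
> 3. Return $x=\sum_jp^jx_j$.

Each layer satisfies $Bx_j=e_j+g_j-pe_{j+1}$. Summing gives
$$Bx\equiv\textstyle\sum_jp^jg_j\pmod{p^L}.\tag{3}$$

A generic solution has a denominator with order $N$ digits, so recovering it from (3) takes order $N$ layers. An *integer* solution with $O(T)$ digits would take only $O(T)$ layers. The next result shows that a tiny correction always puts us in this case.

**Proposition 1.** *Let $B$ be a nonsingular symmetric integer $N\times N$ matrix with absolute row sums at most $2^h$, where $h\ge1$ is an integer and $N\le2^h$. Let $1\le k\le N$. There are $r=O(k)$, matrices $V\in\mathbb Z^{N\times r}$ and $F\in\mathbb Z^{r\times r}$, and a positive integer $D\ge2^h\|V\|^2\|F\|$, such that*
$$Z:=DB^{-1}-B^{-1}VFV^\top B^{-1}\quad\text{is an integer matrix.}\tag{4}$$
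*The entries of $V$ have $O(h)$ bits, while $D$ and the entries of $F$ have $O(hN/k)$ bits. Moreover:*

*(a) Such a triple can be computed in deterministic polynomial time.*

*(b) There is such a triple with $\operatorname{nnz}(V)=O(Nh\log(2Nh))$. If $k\le2\sqrt N$, it can be computed in expected polynomial time.*

The proof is in Appendix A. The matrix $Z/D$ is a dense approximate inverse of $B$, and it is never stored. By (4), it can be applied using two calls to Algorithm 1 and the small matrix $F$.

### 4.2 Algorithm Unrolling

Apply Proposition 1 with $h=8\beta$ and $k=\lceil N/T\rceil$. Let $L$ be the least integer with $p^L>Dp^6$. Below, $D_j$ and $y_j$ denote the base-$p$ digits of $D$ and $y$.

> **Algorithm 2: The unrolled solve, with weights $(V,F,D)$**
>
> 1. $f\gets E^\top(pv)$.
> 2. $x\gets\mathrm{Lift}(f,0,\dots,0)$.
> 3. $y\gets FV^\top x\bmod p^L$.
> 4. $z\gets\mathrm{Lift}\big((D_jf-Vy_j)_{j<L}\big)$, reduced modulo $p^L$ into $(-p^L/2,p^L/2]^N$.
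> 5. Return $pz/D$, rounded to the nearest point of $p^{-1}\mathbb Z^N$.

The module consists of two stacks of lifting layers joined by one small dense layer. Its sequence of operations is fixed in advance.

**Theorem 2.** *Let $1\le T\le N$. For every $M$ as in Section 3 and every $v\in\mathbb D^N$, Algorithm 2 satisfies (2) and uses $O(T)$ products with $M$ and $M^\top$.*

*(a) With the weights of Proposition 1(a), it stores $O(\beta N^2/T)$ bits, and training takes deterministic polynomial time.*

*(b) With the weights of Proposition 1(b), it stores $\tilde O(N^2/T)$ bits, and one call takes*
$$\tilde O(T\nu+N^2/T)$$
*bit operations, including the products. If $T\ge\sqrt N$, training takes expected polynomial time.*

The proof is in Appendix B. It uses the QP structure only through $\|(I+M)^{-1}\|\le1$. After scaling and rounding, the theorem therefore applies to any invertible matrix of condition number $\kappa$. Relative error $\varepsilon$ then requires $\beta=O(\log(N\kappa/\varepsilon))$.

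### 4.3 Training

The weights depend only on $M$, so one set serves every $q$ and every DR iteration. They are computed from integer normal forms and, in part (b), lattice reduction. No solved instances are needed.

## 5 Complexity Studies

### 5.1 Cost of a DR Iteration

Replace the linear solve in (1) by Algorithm 2, and denote the resulting iterates by $\hat u^t$ and $\hat w^t$.

**Corollary 3.** *Let $w^*$ be a fixed point of (1), let $0<\varepsilon\le1$, and suppose that*
$$p\ge\max\{2\|w^*\|+\|q\|+1,\ (K+1)\sqrt N/\varepsilon\}.$$
*Then $\|\hat u^t-u^t\|\le\varepsilon$ and $\|\hat w^t-w^t\|\le\varepsilon$ for $1\le t\le K$. With suitable weights, each iteration takes $\tilde O(N\sqrt\nu)$ bit operations and stored bits. If $\nu=\tilde O(N)$, the bound $\tilde O(N^{3/2})$ is attained after expected polynomial-time training.*

The network thus follows the trajectory of exact DR splitting. Table 1 compares the bounds.

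**Table 1.** Worst-case upper bounds for one solve when $\nu=\tilde O(N)$, omitting factors polynomial in $\beta$. Here $\kappa$ is the condition number of $I+M$.

| Method | Precomputed bits | Bit operations |
|---|---|---|
| Cached factorization or inverse | $N^2$ | $N^2$ |
| Conjugate gradients on the normal equations | none | $\kappa N$ |
| Lifting without training | none | $N^2$ |
| Algorithm 2 | $N^{3/2}$ | $N^{3/2}$ |

### 5.2 Optimality

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge C$, $\beta\ge C\log^2N$ and $1\le T\le cN/(\beta\log N)$. Every randomized $(S,T)$-module satisfies*
$$S\,T\ \ge\ \frac{c\,N^2}{\beta\log^2N}.$$
*This holds even if the module only has to handle QPs without constraints.*

The proof is in Appendix C. For $\beta=\Theta(\log^2N)$ with a large enough constant, Theorems 2 and 4 show that the least possible memory is $N^2/T$, up to powers of $\log N$. A DR-GD Net makes two products per layer and channel. Theorem 4 therefore also limits the product of depth, width and trained bits for any fixed-point implementation of it that replaces the solve.

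## 6 Conclusions

We have determined, up to logarithmic factors, the worst-case trade-off between trained memory and matrix-vector products for the linear solve in DR splitting. For sparse data, the construction lowers the exponent of the cost per iteration from $2$ to $3/2$.

The results are asymptotic, and we report no experiments. The weights come from exact computation, and we do not claim that gradient training would find them. Theorem 4 concerns access through products, so it does not show that $3/2$ is optimal for explicitly given sparse matrices. Polynomial-time training of the sparse weights for $T\ll\sqrt N$ also remains open.

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- F. Chung, P. Diaconis, R. Graham. Random walks arising in random number generation. *Ann. Probab.*, 1987.
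- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- J. Dixon. Exact solution of linear equations using p-adic expansions. *Numer. Math.*, 1982.
- W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Solving sparse rational linear systems. *ISSAC*, 2006.
- W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Faster inversion and other black box matrix computations using efficient block projections. *ISSAC*, 2007.
- E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: optimal lower bounds and adversarial robustness. *STOC*, 2025.
- R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 1979.
- J. Kelner. Preprint on solving linear systems in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations, 2026. Cited from memory.
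- A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- R. Lipton, D. Rose, R. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 1979.
- D. Micciancio, S. Goldwasser. *Complexity of Lattice Problems*. Kluwer, 2002.
- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- Z. Nie. Matrix anti-concentration inequalities with applications. *STOC*, 2022.
- B. O'Donoghue. Operator splitting for a homogeneous embedding of the linear complementarity problem. *SIAM J. Optim.*, 2021.
- S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.
- R. Peng, S. Vempala. Solving sparse linear systems faster than matrix multiplication. *SODA*, 2021.
- R. Sambharya, G. Hall, B. Amos, B. Stellato. Learning to warm-start fixed-point optimization algorithms. *JMLR*, 2024.
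- B. Stellato, G. Banjac, P. Goulart, A. Bemporad, S. Boyd. OSQP: an operator splitting solver for quadratic programs. *Math. Program. Comput.*, 2020.
- J. Xiong, X. Gao, L. Yang, J. Xue, X. Luo, A. Wang. Solving quadratic programs via deep unrolled Douglas-Rachford splitting. *TMLR*, 2025.
- L. Yang et al. An efficient unsupervised framework for convex quadratic programs via deep unrolling. arXiv:2412.01051, 2024.

## A Proof of Proposition 1

The proof has two parts. First, we construct $F$ from any $V$ whose columns have short relations and generate a large enough subgroup of a finite group attached to $B$. Second, we construct a dense and a sparse $V$ with these properties.

For a lattice $\mathcal L$ of rank $r$, let $\lambda_i(\mathcal L)$ be its successive minima and $\mathcal L^*$ its dual. We use the following facts.

- **(L1)** $\lambda_r(\mathcal L)\lambda_1(\mathcal L^*)\le r$ (Banaszczyk, 1993).
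- **(L2)** $\mathcal L$ has a basis with lengths at most $\sqrt r\,\lambda_r(\mathcal L)$ (Micciancio & Goldwasser, 2002, Lemma 7.1). For an integer lattice, a basis with lengths at most $2^{r/2}\lambda_r(\mathcal L)$ can be found in polynomial time (Lenstra et al., 1982).
- **(L3)** Smith and Hermite forms with their transformations, and hence solutions of linear congruences, can be computed in polynomial time (Kannan & Bachem, 1979).

### A.1 From Short Relations to the Weights

Let $\mathcal G=B^{-1}\mathbb Z^N/\mathbb Z^N$. Its order is $|\det B|\le2^{hN}$. Write $\mathcal G=\bigoplus_{i=1}^N\langle\gamma_i\rangle$, where $\gamma_i$ has order $d_i$ and $d_{i+1}\mid d_i$. Put $d=d_{k+1}$, with $d_{N+1}=1$.

Let $Q$ be the least power of two with $Q\ge\max\{2^{hN/k},100k\}$. Since $d^k\le|\mathcal G|$,
$$|\mathcal G|\le Q^k,\qquad d\le Q,\qquad d\mathcal G=\langle d\gamma_1,\dots,d\gamma_k\rangle.\tag{5}$$

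For $V\in\mathbb Z^{N\times r}$, let $\mathcal V\subseteq\mathcal G$ be the subgroup generated by the columns of $B^{-1}V$. Define
$$\mathcal N=\{u\in\mathcal G:V^\top u\equiv0\bmod1\},\qquad\mathcal L=\{a\in\mathbb Z^r:B^{-1}Va\in\mathbb Z^N\}.$$
The dual of $\mathbb Z^r+V^\top B^{-1}\mathbb Z^N$ is $\mathcal L$ by definition, so
$$\mathcal L^*=\mathbb Z^r+V^\top B^{-1}\mathbb Z^N.\tag{6}$$

The pairing $(u,u')\mapsto u^\top Bu'\bmod1$ on $\mathcal G$ is well defined and nondegenerate. The annihilator of $\mathcal V$ is $\mathcal N$, and that of $d\mathcal G$ is $\{u:du=0\}$. Therefore
$$d\mathcal G\subseteq\mathcal V\iff d\mathcal N=0.\tag{7}$$

**Lemma 5.** *Suppose that $d\mathcal G\subseteq\mathcal V$, and let the columns of $R$ be a basis of $\mathcal L$. For every multiple $D$ of $d$, there is an integer matrix $F$ with $\|F\|\le r\|R\|^2$ that satisfies (4). It can be computed in polynomial time.*

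*Proof.* The columns of $R^{-\top}$ lie in $\mathcal L^*$. By (6), there is $u_j\in\mathcal G$ such that $V^\top u_j$ equals the $j$th column of $R^{-\top}$ modulo $1$.

Since $Du_j\in\mathcal V$, there is $c_j\in\mathbb Z^r$ with $B^{-1}Vc_j=Du_j$ in $\mathcal G$. Subtracting a vector of $\mathcal L$, we may take $c_j\in R[0,1)^r$. Let $C=[c_1,\dots,c_r]$ and $F=CR^\top$. Then $\|F\|\le r\|R\|^2$, and (L3) gives the running time.

Let $f\in\mathbb Z^N$ and $u=B^{-1}f$. The vector $a=R^\top V^\top u=(B^{-1}VR)^\top f$ is integral. Moreover,
$$V^\top\Big(u-\sum_ja_ju_j\Big)\equiv V^\top u-R^{-\top}a=0\pmod1.$$
By (7), multiplication by $D$ annihilates $u-\sum_ja_ju_j$ in $\mathcal G$. Hence $Du\equiv B^{-1}VCa\pmod1$, which says that $Zf$ is integral. ∎

The bound on $F$ does not depend on $D$. It is therefore enough to find $V$ with $r=O(k)$, entries of $O(h)$ bits, $d\mathcal G\subseteq\mathcal V$, and a basis satisfying $\log\|R\|=O(hN/k)$. We then take $D$ to be $d$ times a power of two with $O(hN/k)$ bits, large enough that $D\ge2^hr\|V\|^2\|R\|^2$.

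### A.2 Proof of Part (a)

For $i\le k$, let $t_i$ be the number of base-$Q$ digits of $d_i$. For each $0\le j<t_i$, represent $Q^j\gamma_i$ by $u\in[0,1)^N$ and include $Bu$ as a column of $V$. These columns have entries bounded by $2^h$. By (5), there are at most $2k$ of them, and $d\mathcal G\subseteq\mathcal V$.

The lattice $\mathcal L$ is the direct sum over $i\le k$ of the lattices
$$\Big\{a\in\mathbb Z^{t_i}:d_i\ \Big|\ \sum_ja_jQ^j\Big\}.$$
The vectors $Q\mathbf e_j-\mathbf e_{j+1}$ are a basis of the kernel of $a\mapsto\sum_ja_jQ^j$. Together with the digit vector of $d_i$, they form a basis of the displayed lattice. All their entries are bounded by $Q$, which proves (a).

### A.3 Proof of Part (b)

Put
$$H=Nh,\qquad r=100k,\qquad\ell=\lceil8H\ln(2H+1)/k\rceil,\qquad\delta=1/(6Q).$$
A *step* is a random vector that equals $0$ with probability $1/2$. Otherwise it is uniform among the vectors $\pm2^j\mathbf e_i$ with $1\le i\le N$ and $0\le j<h$. Let the $r$ columns of $V$ be independent sums of $\ell$ independent steps. Then $\operatorname{nnz}(V)\le r\ell=O(H\log(2H))$, and the entries have $O(h)$ bits.

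**Lemma 6.** *With probability at least $1/2$, every nonzero $u\in d\mathcal G$ has a coordinate of $V^\top u$ at distance greater than $\delta$ from $\mathbb Z$.*

*Proof.* Define
$$\omega(u)=\sum_{i=1}^N\sum_{j=0}^{h-1}\sin^2(\pi2^ju_i).$$
This function is even, and $\sqrt\omega$ is subadditive.

*Step 1: few elements have small $\omega$.* We count digit changes, as in Chung et al. (1987). Consider the first $h+1$ binary digits of each $u_i\in[0,1)$. The *code* of $u$ lists the places where consecutive digits differ, together with the dire of each change. It is a subset of a set of size $2H$.

If digits $j+1$ and $j+2$ differ, then $\sin^2(\pi2^ju_i)\ge1/2$. So the code has at most $2\omega(u)$ elements.

The code determines the digits of a coordinate unless they are all equal. In that case the coordinate lies in $[-2^{-h-1},2^{-h-1})$ modulo $1$. Thus the difference of two elements with the same code has a representative $y$ with $\|y\|_\infty<2^{-h}$. The integer vector $By$ then has sup norm below $1$, so $y=0$. Codes are therefore distinct, and
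$$\#\{u\in\mathcal G:\omega(u)\le x\}\le(2H+1)^{2x}.\tag{8}$$

*Step 2: one column.* For a column $\xi$ of $V$,
$$\phi(u):=\mathbb E\,e^{2\pi\mathrm i\,\xi^\top u}=(1-\omega(u)/H)^\ell\in[0,e^{-\ell\omega(u)/H}].$$
Let $\psi(u)$ be the probability that $\xi^\top u$ is within $\delta$ of $\mathbb Z$. On that event,
$$\Big|Q^{-1}\sum_{c=0}^{Q-1}e^{2\pi\mathrm i\,c\,\xi^\top u}\Big|^2\ge\frac14,\qquad\frac{1+\cos(2\pi\xi^\top u)}2\ge\cos^2(\pi\delta).$$
Take expectations of the two nonnegative left-hand sides. Since $Q\ge r$ implies $\cos^{2r}(\pi\delta)\ge1/2$, we obtain
$$\psi(u)\le\frac8Q\sum_{c=0}^{Q-1}\phi(cu),\qquad\psi(u)^r\le2\Big(\frac{1+\phi(u)}2\Big)^r.\tag{9}$$

For an integer $2\le a\le Q$, call $u\in d\mathcal G$ *$a$-structured* if $\omega(cu)\le4H\ln a/\ell$ for some integer $1\le c\le a$. The group $d\mathcal G$ is generated by $k$ elements, so multiplication by $c$ is at most $c^k$-to-one on it. By (8) and the choice of $\ell$, the number of $a$-structured elements is at most
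$$a\cdot a^k\cdot a^k\le a^{3k}.\tag{10}$$

Suppose that $u$ is not $a$-structured. By subadditivity, any two distinct integers $c$ with $\omega(cu)\le H\ln a/\ell$ differ by more than $a$. So at most $2Q/a$ of them lie in $[0,Q)$. Every other $c$ has $\phi(cu)\le1/a$. By (9),
$$\psi(u)\le24/a.\tag{11}$$

*Step 3: the union bound.* We bound $\sum\psi(u)^r$ over nonzero $u\in d\mathcal G$.

If $u$ is not $64$-structured, assign it to the largest power of two $a\in[64,Q]$ for which it is not $a$-structured. The class of $a$ has at most $(2a)^{3k}$ elements. This follows from (10) for $a<Q$, and from (5) for $a=Q$. For $a\ge64$ we have $24/a\le(2a)^{-1/5}$. By (11), these classes contribute at most
$$\sum_a(2a)^{3k-20k}<1/10.$$

For the $64$-structured elements, use $(1+e^{-x})/2\le e^{-\min(x,1)/4}$ in (9). This gives
$$\psi(u)^r\le2e^{-25k}+2(2H+1)^{-200\,\omega(u)}.$$
The first terms sum to at most $2\cdot64^{3k}e^{-25k}<1/10$. A nonzero element has a code of some size $t\ge1$, and then $\omega(u)\ge t/2$. So the second terms sum to at most
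$$2\sum_{t\ge1}(2H)^t(2H+1)^{-100t}<1/10.$$
The total is less than $1/2$. ∎

Fix $V$ as in Lemma 6. If $u\in\mathcal N$, then $V^\top(du)\equiv0$, and hence $du=0$. By (7), $d\mathcal G\subseteq\mathcal V$.

Next, let $y\in\mathcal L^*$ satisfy $\|y\|_\infty\le\delta/d$. By (6), $y\equiv V^\top u$ for some $u\in\mathcal G$. Lemma 6 applied to $du$ gives $du=0$. Thus $dy$ is an integer vector of sup norm below $1$, and $y=0$.

It follows that $\lambda_1(\mathcal L^*)\ge1/(6Q^2)$. By (L1), $\lambda_r(\mathcal L)\le6rQ^2$. Now (L2) gives a basis with $\log\|R\|=O(hN/k)$, as required.

A basis found in polynomial time costs $O(k)$ additional bits, which is within the bound when $k\le2\sqrt N$. We can test the size of this basis and the inclusion $d\mathcal G\subseteq\mathcal V$ in polynomial time, and resample $V$ if either test fails. This proves (b). ∎

## B Proofs of Theorem 2 and Corollary 3

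**Proof of Theorem 2.** Since $p\ge16N$, the absolute row and column sums of $E$ are at most $p^3$. Those of $B$ are at most $p^8$, so Proposition 1 applies. We also have
$$B\succeq I,\qquad\sigma_{\min}(E)\ge p,\qquad\|pv\|\le p^3/4,\qquad\|f\|\le p^6/4.$$

*Exactness of step 4.* The determinant of $B$ is odd, so $B^{-1}$ can be reduced modulo $p^L$. Using (3) twice,
$$z\equiv B^{-1}\big(Df-VFV^\top B^{-1}f\big)=Zf\pmod{p^L}.$$
The vector $Zf$ is integral, and $\|Zf\|\le2D\|f\|<p^L/2$. Hence $z=Zf$.

*Accuracy.* Since $D\ge p^8\|V\|^2\|F\|$,
$$\|pz/D-pB^{-1}f\|\le p\|V\|^2\|F\|\|f\|/D\le1/(4p).$$
The singular value decomposition of $E$ gives
$$\|pB^{-1}E^\top-E^{-1}\|\le\max_{\sigma\ge p}\Big|\frac{\sigma}{\sigma^2+1/p}-\frac1\sigma\Big|\le p^{-4}.$$
Since $E^{-1}(pv)=(I+M)^{-1}v$, the regularization contributes at most $1/(4p)$. Rounding contributes at most $1/(2p)$ per coordinate. This proves (2).

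*Cost.* We have $\log D=O(\beta N/k)$, so $L=O(T)$. Algorithm 2 makes $4L+1$ products, each with an integer vector whose entries are bounded by $p^4$. Every $g_j$ has entries of $O(\beta)$ bits. So does every $e_j$, because
$$\|e_{j+1}\|_\infty\le(\|e_j\|_\infty+\|g_j\|_\infty)/p+1+p^7.$$

The matrix $F$ takes $O(k^2\cdot\beta N/k)=O(\beta N^2/T)$ bits. A dense $V$ takes $O(\beta Nk)$ bits, which is of the same order. This proves (a).

In (b), $V$ has $\tilde O(N)$ nonzeros. We accumulate $V^\top x=\sum_jp^jV^\top x_j$ digit by digit, so the lifting layers and all products with $V$ and $V^\top$ cost $\tilde O(T\nu)$. With fast integer arithmetic, multiplication by $F$ costs $\tilde O(k^2T)=\tilde O(N^2/T)$, and the final divisions cost $\tilde O(NT)$. Finally, $T\ge\sqrt N$ implies $k\le2\sqrt N$. ∎

**Proof of Corollary 3.** For fixed $w$, the map
$$\tilde u\mapsto\Pi_{\mathcal C}(2\tilde u-w)-\tilde u=\tfrac12\big[(2\Pi_{\mathcal C}-I)(2\tilde u-w)-w\big]$$
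is nonexpansive. Each solve has Euclidean error at most $\sqrt N/p$. By induction,
$$\|\hat w^t-w^t\|\le t\sqrt N/p,\qquad\|\hat u^t-u^t\|\le(t+1)\sqrt N/p.$$
The computed iterates stay in $p^{-1}\mathbb Z^N$, and $\|w^t\|\le2\|w^*\|$. So every input $\hat w^t-q$ lies in $\mathbb D^N$, as the induction requires. For the costs, apply Theorem 2(b) with $T=\lceil N/\sqrt\nu\,\rceil$ and with $T=\lceil\sqrt N\rceil$, respectively. ∎

## C Proof of Theorem 4

We first show that few products are very unlikely to reveal a near-null vector of a certain real random matrix. We then transfer this statement to integer matrices. Finally, we apply it to many right-hand sides at once.

Throughout, $N$ is large and
$$J=\lceil\log_2N\rceil+1,\qquad\mu=\lfloor N/(4J)\rfloor,\qquad\lambda=N^{-30}.$$
Let $G_1,\dots,G_J$ be independent standard Gaussian $N\times\mu$ matrices, and put
$$W_j=G_jG_j^\top/\mu,\qquad X=\sum_{j=1}^J\lambda^{j-1}W_j.$$
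Thus $X\succeq0$ and $\operatorname{rank}X\le N/4$.

We identify a subspace $U$ with an orthonormal basis of it, and write
$$W/U=W-WU(U^\top WU)^{-1}U^\top W$$
for the Schur complement. We use the following fact (Braverman et al., 2020). If $U$ is the span of adaptive queries to a Wishart matrix $W$, then conditionally on the answers, $W/U$ is Wishart on $U^\perp$ with $\dim U$ fewer degrees of freedom.

We also use an elementary **simulation principle**. Consider a process with at most $N$ steps whose first $t$ answers have density $f_t(\,\cdot\,;A)$. Before step $t$, a simulator chooses a proxy $\hat A_t$, and it draws the next answer from the conditional law with parameter $\hat A_t$. Suppose that, along a given transcript,
$$|\log f_s(\,\cdot\,;\hat A_t)-\log f_s(\,\cdot\,;A)|\le N^{-2}\quad\text{for all }t\text{ and }s\in\{t-1,t\}.\tag{12}$$
Then the simulated density of that transcript is at least half its true density. This follows by multiplying the conditional densities $f_t/f_{t-1}$.

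### C.1 One Scale Hides Half of the Queries

In Lemmas 7 and 8, Wishart matrices have a dimension $n\in[N/2,N]$, have $\mu'\in[3\mu/4,\mu]$ degrees of freedom, and are normalized by $1/\mu$.

**Lemma 7.** *Let $W$ be such a matrix. For any algorithm making $t_0\le\mu/4$ queries to $W+\lambda A$, there is a randomized simulator making at most $\lfloor t_0/2\rfloor$ queries to $A$ with the following property. For every fixed symmetric $A$ with $\|A\|\le2N$ and every set $\mathcal E$ of outputs,*
$$\Pr_{\rm alg}[\mathcal E]\le2\Pr_{\rm sim}[\mathcal E]+Ne^{-\mu/32}.$$

*Proof.* Condition on the algorithm's coins, and assume that its queries are orthonormal. Let $V_t$ contain the first $t$ queries. Put $Y_t=WV_t$ and $\Sigma_t=V_t^\top Y_t$, so that the answers are $Y_t+\lambda AV_t$.

*The density.* Let $v$ be query $t$, let $z=(W/V_{t-1})v$, and call $s=v^\top z$ the pivot. Given the past, $s$ has law $\chi^2_{\mu'-t+1}/\mu$. Given $s$ as well, the other $n-t$ coordinates of $z$ are independent $N(0,s/\mu)$ variables. So $z$ has density proportional to $s^{(\mu'-n-1)/2}e^{-\mu\|z\|^2/(2s)}$. Multiplying these densities gives
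$$f_t\ \propto\ (\det\Sigma_t)^{(\mu'-n-1)/2}\exp\!\big(-\tfrac\mu2\operatorname{tr}(Y_t\Sigma_t^{-1}Y_t^\top)\big),\qquad\Sigma_t\succ0.\tag{13}$$
The reference measure is Lebesgue measure on the component of each answer orthogonal to the earlier queries. It does not depend on $A$.

Call a transcript *good* if all pivots are at least $1/4$ and $W_0=Y_{t_0}\Sigma_{t_0}^{-1}Y_{t_0}^\top$ has norm at most $N$. We have $W_0\preceq W$ and $W_0V_t=Y_t$. Standard Gaussian tail bounds show that a transcript fails to be good with probability at most $t_0e^{-\mu/32}+e^{-N/2}\le Ne^{-\mu/32}$.

*The simulator.* It maintains a subspace $U$ of the span of the queries, initially zero, on which it has queried $A$. Let $\Pi$ project onto $U^\perp$. The proxy is $\hat A=A-\Pi A\Pi$, which is determined by $AU$. Put $\Delta=\lambda\Pi A\Pi$, so that $\Delta U=0$ and $\|\Delta\|\le2N\lambda$.

Let $\tilde V$ be an orthonormal basis of the orthogonal complement of $U$ within the span of the queries. On a good transcript, define
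$$\tilde Y=(W_0/U)\tilde V,\qquad\tilde\Sigma=\tilde V^\top\tilde Y.$$
Subtracting $\lambda\hat AV_t$ from the answers gives $(W_0+\Delta)V_t$. Since $(W_0+\Delta)/U=W_0/U+\Delta$, the simulator can compute $\hat\Sigma=\tilde\Sigma+\tilde V^\top\Delta\tilde V$.

Before each answer, it repeats the following move as long as possible. If $\hat\Sigma$ has an eigenvalue below $N^{-4}$, it queries $A$ on the corresponding vector and adds that vector to $U$. It then draws the answer using the current proxy. It aborts if it would exceed its budget or if the conditional law is undefined.

*The number of queries.* On a good transcript, each answer multiplies $\det\tilde\Sigma$ by its pivot, which is at least $1/4$. Each move divides $\det\tilde\Sigma$ by a number that is at most $2N^{-4}$. Also $\det\tilde\Sigma\le N^t$ after $t$ answers. Hence
$$4^{-t}(N^4/2)^{\dim U}\le N^t,$$
which gives $\dim U\le t/2$. The budget is therefore respected.

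*The comparison.* After the moves, $\tilde\Sigma\succeq\frac12N^{-4}I$. After the next answer, block inversion gives
$$\|\tilde\Sigma^{-1}\|\le2N^4+4(1+4N^{10})\le N^{11}.$$
At both times $\|\tilde Y\|\le N$. Block elimination in (13) shows that $\log f_t$ is the sum of a term depending only on $W_0U$ and
$$\tfrac{\mu'-n-1}2\log\det\tilde\Sigma-\tfrac\mu2\operatorname{tr}(\tilde Y\tilde\Sigma^{-1}\tilde Y^\top).$$
Replacing $A$ by $\hat A$ leaves the first term unchanged and perturbs $\tilde Y$ and $\tilde\Sigma$ by at most $2N\lambda$. It thus changes the logarithm of the density by $O(N^{27}\lambda)\le N^{-2}$. So (12) holds on good transcripts, and the lemma follows. ∎

**Lemma 8.** *Let $X'=\sum_{j=1}^J\lambda^{j-1}W'_j$, where the $W_j'$ are independent Wishart matrices as above. An algorithm with at most $\mu/4$ queries to $X'$ finds a unit vector $x$ with $x^\top X'x\le\lambda^{J-1}/4$ with probability at most $e^{-\mu/40}$.*

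*Proof.* Put $A_J=W'_J$ and $A_j=W'_j+\lambda A_{j+1}$. Let $\pi_j$ be the best probability of finding a unit vector with $x^\top A_jx\le\lambda^{J-j}/4$ using $\lfloor\mu/2^{j+1}\rfloor$ queries.

Since $W_j'\succeq0$, such a vector also satisfies $x^\top A_{j+1}x\le\lambda^{J-j-1}/4$. Moreover, $\|A_{j+1}\|\le2N$ except with probability $Je^{-N/2}$. Applying Lemma 7 conditionally on $A_{j+1}$ gives
$$\pi_j\le2\pi_{j+1}+2Ne^{-\mu/32}.$$
At level $J$ no queries remain, so the chi-squared tail bound gives $\pi_J\le e^{-\mu/32}$. Hence $\pi_1\le2^{J+1}Ne^{-\mu/32}\le e^{-\mu/40}$. ∎

### C.2 Many Phases

Suppose that an algorithm queries $X$ in $K$ phases. Let $U_i$ be the span of all queries through phase $i$, with $U_0=0$. Phase $i$ ends by naming a vector $x_i\in U_i$. It *succeeds* if
$$x_i\notin U_{i-1},\qquad x_i^\top Xx_i\le\tfrac14\lambda^{J-1}\operatorname{dist}(x_i,U_{i-1})^2.\tag{14}$$

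**Lemma 9.** *If $\dim U_K\le\mu/4$ always holds, then all phases succeed with probability at most $e^{-K\mu/40}$.*

*Proof.* Before phase $i$, reveal $W_jU_{i-1}$ for every $j$. This determines which earlier phases succeeded. Conditionally, the matrices $W_j/U_{i-1}$ are independent Wishart matrices on $U_{i-1}^\perp$ of the kind allowed in Lemma 8.

Let $X'=\sum_j\lambda^{j-1}(W_j/U_{i-1})$. The matrix $X-X'$ is known and positive semidefinite, so a query to $X$ can be answered by one query to $X'$. If (14) holds, the normalized projection of $x_i$ onto $U_{i-1}^\perp$ solves the task of Lemma 8. Each phase thus succeeds with conditional probability at most $e^{-\mu/40}$. ∎

### C.3 Passing to Integer Data

We use one further lattice fact.

- **(L4)** Let $\mathcal L$ have rank $r\ge1$, let $0<\eta<1$, and suppose that $s\ge\lambda_r(\mathcal L)\sqrt{\ln(2r(1+1/\eta))/\pi}$. For every $y$ in the span of $\mathcal L$, the sum $\sum_{x\in\mathcal L}e^{-\pi\|x-y\|^2/s^2}$ lies in $[1-\eta,1+\eta]\,s^r/\det\mathcal L$. The terms with $\|x-y\|>s\sqrt r$ carry at most a fraction $2^{-r}(1+\eta)/(1-\eta)$ of this sum (Micciancio & Regev, 2007, Lemmas 3.3 and 4.4 and the proof of the latter).

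Put
$$s=N^4,\qquad\rho=N^5,\qquad\Lambda=256N^2\rho^2\lambda^{-(J-1)},\qquad P_0=\Lambda X+\rho I.$$
Given $X$, draw a symmetric integer matrix $P$ with probability proportional to $e^{-\pi\|P-P_0\|_F^2/s^2}$.

Call a subspace $U$ spanned by integer vectors *closed* if every integer vector outside $U$ is at distance at least $1/2$ from it. Given an algorithm making integer queries to $P$, augment it as follows. Together with each query, it queries integer vectors that violate this condition, one at a time, until the span is closed. This choice does not depend on the new answers, so the whole batch counts as one step.

**Lemma 10.** *Suppose that the original algorithm makes $t$ queries, each of norm at most $p^5$, and that $6\beta t\le\mu/4$. Then the augmented span has dimension at most $6\beta t$. There is also a simulator that queries $X$ only on the same spans and, for every $X$, produces each augmented transcript with at least half its true probability.*

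*Proof.* The covolume of $U\cap\mathbb Z^N$ is at least $1$. Adding an integer vector $a\notin U$ multiplies it by at most $\operatorname{dist}(a,U)$. An original query therefore multiplies it by at most $2^{5\beta}$, and an added query at least halves it. This proves the dimension bound.

Let $U$ be closed, and let $\Pi$ project onto $U^\perp$. The dual of $U^\perp\cap\mathbb Z^N$ is $\Pi\mathbb Z^N$, whose shortest nonzero vector has length at least $1/2$. By (L1), $U^\perp$ is spanned by integer vectors of length at most $2N$.

Let $\mathcal S_U$ be the lattice of symmetric integer matrices that vanish on $U$. The matrices $aa'^\top+a'a^\top$ formed from these short vectors show that its last successive minimum is at most $8N^2$. So (L4) applies to $\mathcal S_U$ with $\eta=2^{-N}$. It also applies to the lattice of all symmetric integer matrices.

A transcript with span $U$ confines $P$ to a coset $P_1+\mathcal S_U$. Decompose $P_1-P_0$ orthogonally to the span of $\mathcal S_U$ and apply (L4). Up to a factor $1\pm O(2^{-N})$, the probability of the transcript is
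$$C_U\exp\!\big(-\pi\|(P_1-P_0)-\Pi(P_1-P_0)\Pi\|_F^2/s^2\big),$$
where $C_U$ does not depend on $P_0$. This expression depends on $P_0$ only through $P_0U$.

At each step, the simulator queries $X$ on the new closed span $U$ and uses the proxy $P_0-\Pi P_0\Pi$. The proxy agrees with $P_0$ on both the previous span and the new one. Hence (12) holds. ∎

### C.4 Completion of the Proof

Call $(X,P)$ *admissible* if $\|X\|\le2N$ and $\|P-P_0\|_F\le\rho$. By (L4) and the Gaussian norm bound, this has probability at least $6/7$. For admissible pairs,
$$\Lambda X\preceq P\preceq\Lambda X+2\rho I.\tag{15}$$
Since $\log\Lambda=O(\log^2N)$, we also have $\|P\|\le p$ when $C$ is large. Thus $M=P$ is a valid instance without constraints.

Take a randomized $(S,T)$-module, and let $v$ be uniform in $\{-1,1\}^N$. Fix its coins so that it is correct with probability at least $2/3$ over $v$ and admissible $(X,P)$. Then, with probability at least $\frac67\cdot\frac16=\frac17$, the pair is admissible and the module is correct on at least $3/5$ of the vectors $v$. Call such pairs *favorable*.

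Let $K=\lfloor\mu/(48\beta T)\rfloor$. The assumption on $T$ gives $K\ge1$. For each string $\theta\in\{0,1\}^S$, define an algorithm $\mathcal A_\theta$ with $K$ phases. In phase $i$, it draws a fresh sign vector $v_i$ and runs inference with the string $\theta$ to obtain $x_i$. It then queries the integer vector $px_i$. If inference breaks its query limits, or if its output is off the grid or has an entry exceeding $p^2$ in absolute value, we stop it and set $x_i=0$.

Augment $\mathcal A_\theta$ as in Section C.3. It makes at most $2KT$ original queries, so Lemma 10 applies. The event (14) depends only on $X$ and the transcript. Lemmas 9 and 10 therefore give
$$\Pr[\text{all phases of }\mathcal A_\theta\text{ succeed}]\le2e^{-K\mu/40}\quad\text{for each fixed }\theta.\tag{16}$$

Now fix a favorable pair, and let $\theta$ be the string that training produces from $P$. We show that each phase succeeds with probability at least $1/10$, conditionally on the earlier phases.

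By (15), $I+P$ has at least $3N/4$ eigenvalues that are at most $3\rho$. Since $\dim U_{i-1}\le\mu/4$, the span of their eigenvectors contains a unit vector $y\perp U_{i-1}$. The vector $a=(I+P)^{-1}y$ has norm at least $1/(3\rho)$.

Put $x^*=(I+P)^{-1}v_i$. Flipping the sign of $v_i$ at the largest coordinate of $a$ shows that, with probability at least $1/2$,
$$\operatorname{dist}(x^*,U_{i-1})\ge|a^\top v_i|\ge\|a\|_\infty\ge\frac1{3\rho\sqrt N}.$$
With probability at least $3/5+1/2-1=1/10$, the module is correct as well. In that case $\|x_i-x^*\|\le\sqrt N/p$, and so
$$\operatorname{dist}(x_i,U_{i-1})\ge\frac1{4\rho\sqrt N}.$$
Moreover, $x^{*\top}Px^*\le\|v_i\|^2=N$ and $(x_i-x^*)^\top P(x_i-x^*)\le N/p$. Hence (15) gives
$$x_i^\top Xx_i\le\frac{4N}\Lambda=\frac{\lambda^{J-1}}{64\rho^2N}\le\tfrac14\lambda^{J-1}\operatorname{dist}(x_i,U_{i-1})^2,$$
which is (14).

With probability at least $10^{-K}/7$, there is therefore some $\theta$ for which all phases succeed. Summing (16) over $\theta$ yields
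$$10^{-K}/7\le2^{S+1}e^{-K\mu/40}.$$
It follows that
$$S=\Omega(K\mu)=\Omega\!\Big(\frac{\mu^2}{\beta T}\Big)=\Omega\!\Big(\frac{N^2}{\beta\,T\log^2N}\Big).\qquad∎$$
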